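\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\mm}{\mathfrak m}
\newcommand{\SR}{\operatorname{SR}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{The worst default time in a constrained LQ problem\\ and application to portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a scalar linear-quadratic (LQ) problem with a convex cone constraint and one compensated jump, when the intensity of the jump is unknown and no bound on it is given. The coefficients are random, bounded and nondegenerate, and the immersion hypothesis holds. Whenever the worst-case value is bounded, a single state feedback guarantees it against all intensities. The value is given by the smallest supersolution of a reflected backward stochastic Riccati equation with an explicit barrier. Under a further boundedness condition, which holds in portfolio selection, this is the unique solution. For a stock with constant coefficients, a positive risk premium and at most $n$ defaults, we find the best Sharpe ratio that can be guaranteed and a least favourable intensity. For a short horizon $T$ the ratio is of order $T^{1-2^{-n-1}}$. For a long horizon, downward jumps cost only a constant factor, while a single upward jump above an explicit size lowers the exponential growth rate.
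\end{abstract}

\section{Introduction}

A stochastic linear-quadratic (LQ) problem with random coefficients is solved through a Riccati equation, which is a backward stochastic differential equation (BSDE). Hu and Zhou \cite{HZ} showed that a scalar problem with controls in a cone needs two such equations, one for each sign of the state. Dong \cite{Dong} added a jump at the default time $\tau$ of a counterparty. The state equation then reads
\begin{equation}\label{state}
dX_s=(A_sX_{s-}+B_su_s)ds+(C_sX_{s-}+D_su_s)dW_s+(E_sX_{s-}+F_su_s)dM_s,
\end{equation}
where $M_s=1_{\{\tau\le s\}}-\int_0^s\lambda_rdr$ and the intensity $\lambda$ is known and bounded. The jump can carry the state across zero, so the two equations become coupled. Related work treats random horizons \cite{KLN,HSX1}, semimartingale markets \cite{CS}, Poisson jumps \cite{HSX2} and zero-sum games \cite{TLX}. In all these papers the law of the jumps is given.

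A counterparty defaults only once, so $\lambda$ is a hard coefficient to estimate. The same fact gives $\EE\int_0^T\lambda_sds\le1$, however large $\lambda$ is. In contrast with the Poisson case, the cost may therefore stay bounded over \emph{all} intensities. In this paper we ask how bad a default time can be, and whether one control can cope with all of them.

We work with a closed convex cone $\Gamma$, bounded nondegenerate coefficients, uniformly positive terminal weights, and default times that have an intensity and leave $W$ a Brownian motion. Let $a_tx^2$ be the cost of being at $x>0$ just after a default at time $t$. Under the control $u=vX_-$, a default multiplies the state by $y_t(v)=1+E_t+F_tv$. Put
\begin{equation}\label{kappa}
\kappa(y)=\frac{y^2}{2y-1}\quad\text{for }y>\tfrac12,\qquad \kappa(y)=+\infty\quad\text{for }y\le\tfrac12 .
\end{equation}
If the worst-case value is bounded, it equals $P_tx^2$ for $x>0$, where $P$ is the smallest process such that $P_T$ is the terminal weight and
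\begin{equation}\label{intro}
-dP_t=\min\big\{H_t(P_t,Z_t,v):\ v\in\Gamma,\ a_t\kappa(y_t(v))\le P_t\big\}dt+dK_t-Z_tdW_t
\end{equation}
for some nondecreasing $K$. Here $H$ is the default-free Hamiltonian. The minimizer in \eqref{intro} guarantees this value against every default time (Theorem \ref{main}). So a controller who is told the intensity does no better in the worst case. The coupling between the two signs of the state also disappears. Under a boundedness condition, which holds when $E\equiv0$, $P$ is the unique solution for which $K$ acts only on the barrier $a_t\min_{v\in\Gamma}\kappa(y_t(v))$ (Theorem \ref{reflected}).

For portfolio selection with constant coefficients we solve the problem with any number of defaults and construct a saddle point (Theorems \ref{saddle} and \ref{asymp}). One default of unknown intensity reduces the short-horizon Sharpe ratio from order $T^{1/2}$ to $T^{3/4}$, and two reduce it to $T^{7/8}$. Over long horizons there is a phase transition in the size of the jump.

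The closest earlier problem is the worst-case crash problem of Korn and Wilmott \cite{KW}. See Seifried \cite{Sei}, and Desmettre et al.\ \cite{DMMS} for logarithmic utility with random coefficients. There an adversary chooses the time of an uncompensated crash. In \eqref{state} the intensity also enters the drift, as in the bubble models of \cite{HH}. The adversary can thus do harm through a default that is expected and does not come, and this produces the denominator in \eqref{kappa}. Robust control of point processes with rates between given bounds is studied by Desmettre and Hornung \cite{DH}, and guaranteed Sharpe ratios under an uncertain covariance by Ismail and Pham \cite{IP}.

We borrow several ideas. That optimizing over unbounded intensities leads to constrained or reflected BSDEs is known from Kharroubi et al.\ \cite{KMPZ} and, for one jump and no controller, from Fuhrman, Pham and Zeni \cite{FPZ}. We use penalization and Peng's monotone limit theorem \cite{Peng}. Reflected BSDEs with a quadratic generator are treated in \cite{KLQT}, and those with a measurable barrier in \cite{PX}. Equation \eqref{intro} has both features, and in addition its unknown constrains the control. The portfolio of Section 5.2 obeys an indifference principle like that of \cite{KW}.

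Section 2 describes the model. Section 3 derives and solves the reflected Riccati equation. The minimax feedback is given in Section 4, and Section 5 deals with portfolio selection.

\section{The model and assumptions}

The probability space is complete. It carries a $k$-dimensional Brownian motion $W$, with augmented filtration $\mathbb F=\{\mathcal F_t\}$, and an independent sequence of standard exponential variables. We fix $T>0$ and a closed convex cone $\Gamma\subseteq\RR^m$, and write $x^{\pm,2}=(x^\pm)^2$. The letter $c$ denotes constants that may change from line to line. For processes, ``a.e.'' refers to $dt\otimes d\mathbb P$.

\begin{asm}\label{A}
The processes $A,E,Q,a,b$ (scalar), $B,F$ ($1\times m$), $C$ ($k\times1$), $D$ ($k\times m$) and $R$ (symmetric $m\times m$) are bounded and $\mathbb F$-predictable. The variable $G$ is bounded and $\mathcal F_T$-measurable. For some $\delta>0$,
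\[
Q\ge0,\qquad R\ge0,\qquad R+D'D\ge\delta I_m,\qquad G,a,b\ge\delta .
\]
\end{asm}
This assumption is in force throughout.

\begin{defi}
A \emph{default model} at time $t<T$ is a pair $\mm=(\mathbb G,\tau)$ with the following properties. The filtration $\mathbb G\supseteq\mathbb F$ satisfies the usual conditions, $W$ is a $\mathbb G$-Brownian motion, and $\tau\in(t,\infty]$ is a $\mathbb G$-stopping time. With $L_s=1_{\{\tau\le s\}}$, the process $M=L-\int_0^\cdot\lambda_sds$ is a martingale for some $\mathbb G$-predictable $\lambda\ge0$. The set of these models is $\mathcal M_t$.
\end{defi}

\noindent\textbf{Example.} Let $\beta\ge0$ be bounded and $\mathbb F$-predictable, and let $\Theta$ be one of the exponential variables. Take $\tau=\inf\{s\in[t,T]:\int_t^s\beta_rdr\ge\Theta\}$, and let $\mathbb G$ be the progressive enlargement of $\mathbb F$. This is a default model with $\lambda=\beta1_{(t,\tau]}$. We call it a \emph{Cox model}, and denote the set of Cox models by $\mathcal C_t$.

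\medskip
Fix $\mm\in\mathcal M_t$. A control is a $\Gamma$-valued $\mathbb G$-predictable process $u$ with $\int_t^{\tau\wedge T}(|u|^2+\lambda|Fu|^2)ds<\infty$ a.s. Its state solves \eqref{state} on $[t,\tau\wedge T]$ with $X_t=x$. The control is \emph{admissible} if $\EE[\sup_sX_s^2+\int_t^{\tau\wedge T}|u|^2ds]<\infty$. With $\varphi_s(x)=a_sx^{+,2}+b_sx^{-,2}$, the cost is
\[
J^\mm(t,x,u)=\EE\Big[\int_t^{\tau\wedge T}\!\big(QX^2+\langle Ru,u\rangle\big)ds+GX_T^21_{\{\tau>T\}}+\varphi_\tau(X_\tau)1_{\{\tau\le T\}}\,\Big|\,\mathcal F_t\Big].
\]
The value of the model is $V^\mm(t,x)=\essinf_uJ^\mm(t,x,u)$, the infimum being over admissible controls.

\begin{rem}
The problem after the default does not involve the intensity, so we have replaced it by its value $\varphi$. In the notation of \cite{Dong}, where the later coefficients may depend on $\tau$, one takes $a_t=P^1_t(t)$ and $b_t=N^1_t(t)$. We have also dropped the factor $\frac12$ from the cost.
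\end{rem}

\begin{lem}\label{adm}
A control is admissible if $\EE\int_t^{\tau\wedge T}\langle Ru,u\rangle ds<\infty$ and $\EE X_\rho^2$ is bounded over the stopping times $\rho\in[t,\tau\wedge T]$.
\end{lem}
\begin{proof}
Note that $\EE\int X^2ds<\infty$. Apply It\^o's formula to $X^2$, and use $|CX+Du|^2\ge\frac12|Du|^2-|CX|^2$ and $R+D'D\ge\delta I_m$. Along a localizing sequence $\rho_i$ that makes the left side finite, we get
\[
\EE\int_t^{\rho_i}\Big(\frac\delta2|u|^2+\lambda(EX_-+Fu)^2\Big)ds\le c+c\,\EE\int_t^{\rho_i}|X||u|ds .
\]
By Young's inequality the left side is bounded in $i$. Doob's inequality in \eqref{state} then gives $\EE\sup X^2<\infty$.
\end{proof}
The same proof applies on the whole of $[t,T]$, and when $L$ is a bounded counting process.

\section{Existence of solutions for the reflected Riccati equation}

\subsection{The form of the equation}

In this section $x>0$. For $p>0$, $z\in\RR^k$ and $v\in\Gamma$, put $y_s(v)=1+E_s+F_sv$ and
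\begin{align*}
H_s(p,z,v)&=\big(2A_s+2B_sv+|C_s+D_sv|^2\big)p+2\langle C_s+D_sv,z\rangle+Q_s+\langle R_sv,v\rangle,\\
I_s(p,v)&=\varphi_s(y_s(v))-(2y_s(v)-1)p .
\end{align*}
We often omit $s$. In the variable $v$, $H$ is strictly convex and $I$ is convex. We have
\begin{align}
H(p,z,v)&\ge-cp-c|z|-|z|^2/p&&\text{for }0<p\le c_1,\label{low}\\
H(p,z,v)&\ge c^{-1}|v|^2-c(1+|z|^2)&&\text{for }0<c_0\le p\le c_1,\label{coer}
\end{align}
where $c$ depends on the data and on $c_1$, and in \eqref{coer} also on $c_0$. Indeed, \eqref{coer} follows from $R+pD'D\ge\delta(p\wedge1)I_m$. For \eqref{low}, let $w=C+Dv$. Then $|v|\le c(1+|w|+\langle Rv,v\rangle^{1/2})$, so $H\ge-cp+p|w|^2-(cp+2|z|)|w|$. Now minimize over $|w|$.

By a \emph{triple with generator $g$} we mean $\mathbb F$-adapted processes $(P,Z,K)$ satisfying
\begin{equation}\label{triple}
P_s=G+\int_s^Tg_rdr+K_T-K_s-\int_s^TZ_rdW_r,\qquad 0\le s\le T .
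\end{equation}
Here $P$ is c\`adl\`ag, bounded and uniformly positive, $Z$ is predictable with $\EE\int_0^T|Z|^2ds<\infty$, $K$ is c\`adl\`ag and nondecreasing with $K_0=0$, and $\int_0^T|g|ds<\infty$ a.s. Given a triple, a model and a control, set
\[
U_s=(1-L_s)P_sX_s^{+,2}+L_s\varphi_\tau(X_\tau)+\int_t^{s}\big(QX^2+\langle Ru,u\rangle\big)dr,\qquad t\le s\le\tau\wedge T .
\]
Before $\tau$ the state has drift $AX+Bu-\lambda(EX+Fu)$. At $\tau$ the process $U$ jumps by $\varphi((1+E)X_-+Fu)-P_-X_-^{+,2}$. The It\^o--Tanaka formula therefore gives
\begin{equation}\label{ito}
dU_s=\Delta_sds-(1-L_s)X_s^{+,2}dK_s+d(\text{local martingale}),
\end{equation}
where
\[
\Delta=\begin{cases}
X_-^2\big[H(P,Z,u/X_-)+\lambda I(P,u/X_-)-g\big],&X_->0,\\
QX_-^2+\langle Ru,u\rangle+\lambda\varphi((1+E)X_-+Fu)\ \ge0,&X_-\le0 .
\end{cases}
\]

\begin{lem}\label{ver}
Let $(P,Z,K)$ be a triple with generator $g$, and let $\mm\in\mathcal M_t$. The conditions below are required a.e.\ on $(t,\tau\wedge T]$.

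(a) If $K=0$ and $g\le H(P,Z,v)+\lambda I(P,v)$ for all $v\in\Gamma$, then $V^\mm(t,x)\ge P_tx^2$.

(b) Let $\xi$ be predictable and $\Gamma$-valued, with $\int(|\xi|^2+\lambda|F\xi|^2)ds<\infty$ a.s. If $g\ge H(P,Z,\xi)+\lambda I(P,\xi)$, then $u=\xi X_-$ is admissible and $J^\mm(t,x,u)\le P_tx^2$.
\end{lem}
\begin{proof}
(a) For admissible $u$, $U$ is a local submartingale dominated by an integrable variable, hence a submartingale. Its final value is at most the realized cost.

(b) The state is $x$ times a stochastic exponential, and $X_->0$ on $(t,\tau\wedge T]$. So $u$ is a control. The process $U$ is a nonnegative local supermartingale, hence a supermartingale, and its final value is the realized cost. Since $U_s\ge c^{-1}X_s^2+\int_t^s\langle Ru,u\rangle dr$, Lemma \ref{adm} applies.
\end{proof}

To use (b) for every $\lambda\ge0$ we need $I(P,\xi)\le0$. If $y(v)\le\frac12$ then $I(p,v)>0$. Hence, for $p>0$,
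\begin{equation}\label{feas}
I(p,v)\le0\iff a\,\kappa(y(v))\le p .
\end{equation}
We therefore define
\[
f_s(p,z)=\min\{H_s(p,z,v):\ v\in\Gamma,\ a_s\kappa(y_s(v))\le p\},\qquad\min\emptyset=+\infty .
\]
The set $y_s(\Gamma)$ is a point, a closed half-line or $\RR$. Let $\hat y_s$ be its point nearest to $1$. Since $\kappa$ decreases on $(\frac12,1]$ and increases on $[1,\infty)$, $f_s(p,z)$ is finite exactly when
\[
p\ge S_s:=a_s\kappa(\hat y_s).
\]
The barrier $S$ is only measurable in time. Path by path, put $\bar S_s=\lim_{\varepsilon\downarrow0}\esssup_{s-\varepsilon<r<s}S_r$. Then $\bar S_s=S_s$ wherever $S$ is left-continuous.

\begin{defi}
A \emph{supersolution} of the reflected Riccati equation \eqref{intro} is a triple with generator $g=f(P,Z)$. In particular $P\ge S$ a.e., so that $P_{s-}\ge\bar S_s$ for all $s>0$. A supersolution is a \emph{solution} if
\begin{equation}\label{skor}
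\int_{(0,T]}1_{\{P_{s-}>\bar S_s\}}dK_s=0\quad\text{a.s.}
\end{equation}
\end{defi}

The \emph{gain} $\xi$ of a supersolution is the unique minimizer in $f(P,Z)$. We put $\xi=0$ on the null set where $P<S$. It is predictable by measurable selection, and $\int_0^T|\xi|^2ds<\infty$ by \eqref{coer}. By \eqref{feas}, $\frac12<y(\xi)\le2P/a$ a.e., so $F\xi$ is bounded. Lemma \ref{ver}(b) shows that $\xi X_-$ is admissible in every model, and that
\begin{equation}\label{upper}
V^\mm(t,x)\le J^\mm(t,x,\xi X_-)\le P_tx^2\qquad\text{for all }\mm\in\mathcal M_t .
\end{equation}

\subsection{The solvability of the equation}

We use two known results on the Brownian filtration.

\smallskip\noindent\emph{Kobylanski} \cite[Theorem 2.3]{Kob}. A scalar BSDE with a bounded terminal value, whose generator is continuous in $(y,z)$ and bounded in modulus by $c(1+|z|^2)$, has a solution with bounded first component and square integrable second component.

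\smallskip\noindent\emph{Peng} \cite[Theorem 2.1]{Peng}. Let $Y^n_s=Y_0^n+c's-\Xi^n_s+\int_0^sz^ndW$, where $c'$ is a constant, each $\Xi^n$ is continuous, nondecreasing and square integrable, and $(z^n)$ is bounded in $L^2(dt\otimes d\mathbb P)$. Suppose that $Y^n$ increases to a bounded process $Y$. Then $Y$ has the same form with a c\`adl\`ag nondecreasing $\Xi$. Moreover $\Xi^n_s\to\Xi_s$ weakly in $L^2$ for each $s$, and $z^n\to z$ weakly in $L^2$ and strongly in $L^1$.

\smallskip
For $n=0,1,\dots$ define
\begin{equation}\label{fn}
f^n(p,z)=\min_{v\in\Gamma}\big[H(p,z,v)+nI(p,v)^+\big]=\max_{0\le\beta\le n}\min_{v\in\Gamma}\big[H(p,z,v)+\beta I(p,v)\big].
\end{equation}
The second equality is the minimax theorem, and it uses the convexity of $\Gamma$. By \eqref{coer} the minimizers are locally bounded, so $f^n$ is continuous on $(0,\infty)\times\RR^k$. Also $f^n\uparrow f$. Indeed $f^n\le f$, and if $f^n(p,z)$ stays bounded, then the minimizers have a limit point $v$ with $I(p,v)\le0$ and $H(p,z,v)\le\lim f^n(p,z)$.

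\begin{lem}\label{pen}
For each $n$ there is a triple $(P^n,Z^n,0)$ with generator $f^n(P^n,Z^n)$. We have $P^n\le P^{n+1}$, and for each $t<T$ there is a Cox model $\mm^n\in\mathcal C_t$ with $V^{\mm^n}(t,x)=P^n_tx^2$.
\end{lem}
\begin{proof}
Take $0<c_0\le1\le c_1$, and let $p(y)$ be the projection of $e^y$ on $[c_0,c_1]$. Kobylanski's theorem gives a solution $(Y,\zeta)$ for the terminal value $\log G$ and the generator
\[
f^n(p(y),p(y)\zeta)/p(y)+\tfrac12|\zeta|^2 .
\]
Put $P=e^Y$, $Z=P\zeta$ and $p=p(Y)$. Then $(P,Z,0)$ is a triple with generator $g=(P/p)f^n(p,p\zeta)$.

Taking $v=0$ and using $P/p\le1+P$, we get $g\le c(1+P)+2\langle C,Z\rangle$, where $c$ depends on $n$ but not on $c_0,c_1$. Girsanov's theorem and Gronwall's lemma bound $P$ by a constant that does not depend on $c_0,c_1$. Choose $c_1$ above this constant.

By \eqref{low}, $g\ge-cP-c|Z|-|Z|^2/P$, where $c$ does not depend on $c_0$. So the drift of $1/P$ is at least $-c/P-c|Z|/P^2$, while its diffusion coefficient is $-Z/P^2$. The same two tools give $1/P\le e^{cT}/\delta$. Choose $c_0\le\delta e^{-cT}$. Then $p=P$, and we have the required triple.

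Let $\beta^n$ be a predictable maximizer in the last expression of \eqref{fn} at $(P^n,Z^n)$, and let $\mm^n$ be its Cox model. Lemma \ref{ver}(a) gives $V^{\mm^n}(t,x)\ge P^n_tx^2$. For $i\ge n$, let $\xi^i$ be the minimizer in the first expression for $f^i(P^i,Z^i)$. Then $\int|\xi^i|^2ds<\infty$ by \eqref{coer}, and $iI^+\ge\beta^nI$. Lemma \ref{ver}(b) gives $V^{\mm^n}(t,x)\le P^i_tx^2$. Take $i=n$ and $i=n+1$.
\end{proof}

\begin{thm}\label{exist}
The following statements are equivalent.

(i) Equation \eqref{intro} has a supersolution.

(ii) There is a constant $c$ such that $V^\mm(t,1)\le c$ for all $t<T$ and $\mm\in\mathcal C_t$.

\noindent When they hold, $P=\lim_nP^n$ is the first component of a supersolution, and it is the smallest one. They hold if $y(v^\circ)\ge\frac12+\varepsilon$ a.e.\ for some $\varepsilon>0$ and some bounded, $\mathbb F$-predictable, $\Gamma$-valued $v^\circ$.
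\end{thm}
\begin{proof}
By \eqref{upper}, (i) implies (ii). By \eqref{upper} and Lemma \ref{pen}, every supersolution dominates every $P^n$.

Assume (ii). Then $P^0\le P^n\le c$, so \eqref{coer} gives a constant $\eta>0$ with $f^n(P^n,Z^n)\ge-\frac\eta2(1+|Z^n|^2)$ for all $n$. The increasing sequence $Y^n=-e^{-\eta P^n}$ satisfies $dY^n=(\eta^2-\chi^n)ds+z^ndW$, where
\[
z^n=\eta e^{-\eta P^n}Z^n,\qquad
\chi^n=\eta e^{-\eta P^n}\Big(f^n(P^n,Z^n)+\frac\eta2|Z^n|^2\Big)+\eta^2\ge0 .
\]
The supermartingales $Y^n_s-\eta^2s$ are uniformly bounded. Hence $\Xi_T^n=\int_0^T\chi^nds$ and $z^n$ are bounded in $L^2$, and Peng's theorem applies. Thus $P$ is c\`adl\`ag. Put $Z=e^{\eta P}z/\eta$. The sequence $(Z^n)$ is bounded in $L^2$, and along a subsequence, which we keep from now on,
\begin{equation}\label{conv}
Z^n\to Z\ \text{ a.e.},\qquad\int_0^T|Z^n-Z|ds\to0\ \text{ a.s.}
\end{equation}
For each $i$ we have $\liminf_nf^n(P^n,Z^n)\ge f^i(P,Z)$. Letting $i\to\infty$,
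\[
\liminf_n\chi^n\ge\chi:=\eta e^{-\eta P}\Big(f(P,Z)+\frac\eta2|Z|^2\Big)+\eta^2\ge0 .
\]
For $r<s$ and any event $\Omega'$, weak convergence and Fatou's lemma give $\EE[1_{\Omega'}(\Xi_s-\Xi_r)]\ge\EE[1_{\Omega'}\int_r^s\chi]$. So $f(P,Z)$ is integrable and $\Xi-\int_0^\cdot\chi\,ds$ is nondecreasing. It\^o's formula for $P=-\eta^{-1}\log(-Y)$, whose jumps are negative, yields \eqref{triple} with $g=f(P,Z)$ and a nondecreasing $K$.

For the last assertion take $P_s=ce^{c(T-s)}$ for $s<T$, $P_T=G$ and $Z=0$. If $c$ is large, then $c\ge G$, $c\ge a\kappa(y(v^\circ))$ and $f(P,0)\le H(P,0,v^\circ)\le cP$. Let $K$ have density $cP-f(P,0)$ and a jump $c-G$ at $T$. This gives a supersolution.
\end{proof}

For the reflection condition we ask that the barrier be reached by a bounded control.

\begin{asm}\label{B}
There is a bounded, $\mathbb F$-predictable, $\Gamma$-valued process $\hat v$ with $y(\hat v)=\hat y$.
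\end{asm}
This holds with $\hat v=0$ if $E\equiv0$ or $F\equiv0$. It also holds if $F$ is constant, or if $\Gamma=\RR^m$ and $|F|$ is bounded away from zero.

\begin{thm}\label{reflected}
Under Assumption \ref{B}, the statements of Theorem \ref{exist} hold if and only if $\hat y\ge\frac12+\varepsilon$ a.e.\ for some $\varepsilon>0$. In that case \eqref{intro} has exactly one solution, and it is the smallest supersolution.
\end{thm}
\begin{proof}
If a supersolution exists then $S$ is bounded, which forces the condition on $\hat y$. For the converse take $v^\circ=\hat v$. Let $(P,Z,K)$ be the smallest supersolution and $\xi$ its gain.

\emph{Step 1: the generators above the barrier.} We have $I(p,\hat v)=(2\hat y-1)(S-p)$. Hence
\begin{equation}\label{lin}
f^n(P^n,Z^n)\le H(P^n,Z^n,\hat v)\le c(1+|Z^n|)\quad\text{on }\{P^n\ge S\},
\end{equation}
with $c$ independent of $n$. On $\{P>S\}$, the point $v_\epsilon=(1-\epsilon)\xi+\epsilon\hat v$ satisfies $I(P,v_\epsilon)<0$ by convexity. So $f^n(P^n,Z^n)\le H(P^n,Z^n,v_\epsilon)$ for large $n$. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
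\begin{equation}\label{limsup}
\limsup_nf^n(P^n,Z^n)\le f(P,Z)\quad\text{a.e.\ on }\{P>S\}.
\end{equation}

\emph{Step 2: the reflection condition.} For rational $\ell$ and all $r<s$, Tanaka's formula gives
\[
(P^n_r-\ell)^+\le(P^n_s-\ell)^++\int_r^s1_{\{P^n>\ell\}}f^n(P^n,Z^n)dt-\int_r^s1_{\{P^n>\ell\}}Z^ndW .
\]
Since $P^n\uparrow P$, the processes $1_{\{P^n>\ell\}}Z^n$ converge a.e.\ to $1_{\{P>\ell\}}Z$. They are bounded in $L^2$, so they also converge weakly. By Mazur's lemma and Doob's inequality, suitable forward convex combinations of the stochastic integrals converge uniformly on $[0,T]$, a.s. We take the same combinations in the inequality.

On an interval where $S\le\ell$ a.e., the upper limit of the Lebesgue integrals is controlled by Fatou's lemma, through \eqref{conv}, \eqref{lin} and \eqref{limsup}. So, outside one null set,
\[
(P_r-\ell)^+\le(P_s-\ell)^++\int_r^s1_{\{P>\ell\}}f(P,Z)dt-\int_r^s1_{\{P>\ell\}}ZdW
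\]
whenever $\ell$ is rational and $S\le\ell$ a.e.\ on $(r,s)$. Suppose also that $P>\ell$ on $[r,s)$. Then the indicators can be removed, because a continuous local martingale is a.s.\ constant on every interval on which its bracket is constant. Comparing with \eqref{triple}, we get
\begin{equation}\label{flat}
K_s-K_r\le(\ell-P_s)^+ .
\end{equation}

Now let $P_{s-}>\bar S_s$. Choose a rational $\ell\in(\bar S_s,P_{s-})$ and a rational $r<s$ so close to $s$ that \eqref{flat} applies. If $P_s<\ell$, then $K_s-K_r\ge P_{s-}-P_s>\ell-P_s$, which contradicts \eqref{flat}. So $P_s\ge\ell$ and $K_s=K_r$. The set $\{s:P_{s-}>\bar S_s\}$ is thus covered by $dK$-null intervals $(r,s]$ with $r$ rational. For each $r$ their union is null, and \eqref{skor} follows.

\emph{Step 3: uniqueness.} Let $(\tilde P,\tilde Z,\tilde K)$ be a solution. Then $\tilde P\ge P$, so $\xi$ satisfies the constraint for $\tilde P$, and $f(\tilde P,\tilde Z)\le H(\tilde P,\tilde Z,\xi)$. Fix $t<T$. Let $X$ be the state of the admissible control $\xi X$ in the model $\tau=\infty$, with $X_t=1$. For $\epsilon>0$ put
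\[
\rho=\inf\{s\ge t:\tilde P_s-P_s\le\epsilon\}\le T .
\]
On $(t,\rho]$ we have $\tilde P_->P_-\ge\bar S$, so $d\tilde K=0$ there. Subtracting the two versions of \eqref{ito}, we see that $(\tilde P-P)X^2$ is a local submartingale on $[t,\rho]$. It is dominated by $c\sup X^2$, so
\[
\tilde P_t-P_t\le\epsilon\,\EE[\sup\nolimits_sX_s^2\,|\,\mathcal F_t].
\]
Letting $\epsilon\to0$ gives $\tilde P=P$. Then $\tilde Z=Z$ and $\tilde K=K$, by uniqueness of the continuous martingale part.
\end{proof}

\section{Solution of the worst-case LQ problem}

The substitution $(X,u)\mapsto(-X,-u)$ replaces $(\Gamma,a,b)$ by $(-\Gamma,b,a)$ and leaves the other data unchanged. We call \eqref{intro} with these data the \emph{mirrored equation}.

\begin{thm}\label{main}
Suppose that $V^\mm(t,\pm1)\le c$ for all $t<T$ and $\mm\in\mathcal C_t$. This holds, for instance, if $E\ge-\frac12+\varepsilon$ with $\varepsilon>0$. Let $P$ and $N$ be the smallest supersolutions of \eqref{intro} and of the mirrored equation, with gains $\xi^+$ and $-\xi^-$. Then the feedback
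\[
u^*_s=\xi^+_sX_{s-}^++\xi^-_sX_{s-}^-
\]
is admissible in every default model, and for all $t<T$ and $x\in\RR$,
\begin{align*}
P_tx^{+,2}+N_tx^{-,2}&=\esssup_{\mm\in\mathcal C_t}V^\mm(t,x)=\esssup_{\mm\in\mathcal M_t}V^\mm(t,x)\\
&=\esssup_{\mm\in\mathcal M_t}J^\mm(t,x,u^*).
\end{align*}
The process $P$ does not depend on $b$, and $N$ does not depend on $a$. If $x\ne0$, the state under $u^*$ satisfies $X_\tau/X_{\tau-}>\frac12$ a.s.\ on $\{\tau\le T\}$.
\end{thm}
\begin{proof}
Theorem \ref{exist} gives $P$ and $N$, and with $v^\circ=0$ it gives the sufficient condition. The case $x=0$ is trivial, and by symmetry we may take $x>0$. Then $u^*=\xi^+X_-$ is admissible in every model. Lemma \ref{pen} and \eqref{upper} give
\[
P^n_tx^2\le\esssup_{\mathcal C_t}V^\mm(t,x)\le\esssup_{\mathcal M_t}V^\mm(t,x)\le\esssup_{\mathcal M_t}J^\mm(t,x,u^*)\le P_tx^2,
\]
and $P^n_t\uparrow P_t$. The generator $f$ does not contain $b$, so $P$ does not depend on $b$. Finally,
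\[
\mathbb P\big(\tau\le T,\ y_\tau(\xi^+_\tau)\le\tfrac12\big)=\EE\int_t^T1_{\{y_s(\xi_s^+)\le1/2\}}\lambda_sds=0 .\qedhere
\]
\end{proof}

\begin{rem}
The term $K$ cannot be omitted. Take $R=I_m$, $G=a=b=1$, a constant $E>-\frac12$, and let the other coefficients vanish. Then $P_t=\kappa(1+E)$ for $t<T$, and $K$ jumps by $\kappa(1+E)-1$ at $T$. As a check, the Cox model with constant intensity $\beta$ has the value
\[
V^\mm(0,1)=\kappa(1+E)\big(1-e^{-(1+2E)\beta T}\big)+e^{-(1+2E)\beta T},
\]
which increases to $P_0$ as $\beta\to\infty$.
\end{rem}

\section{Application to portfolio selection}

The market has a bank account, which we take as num\'eraire, and one stock. The Brownian motion is one-dimensional. An investor who holds the amount $\pi\ge0$ in the stock makes the gain $\Pi$, where
\[
d\Pi_t=\pi_t(\mu_tdt+\sigma_tdW_t-\gamma_tdM_t),\qquad\Pi_0=0 .
\]
Here $\gamma<1$ is the relative loss at a default, so that $\gamma<0$ means an upward jump. The risk premium $\mu$ is the coefficient $b-r-\tilde\lambda\gamma$ of \cite{Dong}. The investor knows $\mu$, $\sigma$ and $\gamma$, but not $\lambda$. Trading continues until $T$, and admissibility is required on $[0,T]$.

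The shortfall $X=1-\Pi$ solves \eqref{state} with $X_0=1$, $\Gamma=\RR_+$, $A=C=E=0$, $B=-\mu$, $D=-\sigma$ and $F=\gamma$. We take $Q=R=0$ and $G=1$. The Sharpe ratio is $\SR^\mm(\pi)=(\EE\Pi_T)^+/\sqrt{\operatorname{Var}\Pi_T}$, with $0/0=0$. We use the elementary identity
\begin{equation}\label{sr}
\min_{c\ge0}\EE(1-c\,\Pi_T)^2=\frac1{1+\SR^\mm(\pi)^2}.
\end{equation}

\subsection{Random coefficients and one default}

Let $\mu,\sigma,\gamma$ be bounded and $\mathbb F$-predictable, with $\sigma$ uniformly positive. Let $a$ and $b$ be the default-free Riccati solutions for $\Gamma$ and $-\Gamma$. They are given by Lemma \ref{pen} with $n=0$, where $\varphi$ plays no part. Since $E=0$, Theorem \ref{reflected} gives a unique solution $P$ of \eqref{intro}, and the barrier is $S=a$. Let $\pi^*=\xi X_-$, where $\xi$ is the gain of $P$ up to $\tau$, and the default-free minimizer associated with $a$ afterwards.

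\begin{thm}\label{random}
We have
\[
\inf_{\mm\in\mathcal M_0}\sup_\pi\SR^\mm(\pi)=\inf_{\mm\in\mathcal M_0}\SR^\mm(\pi^*)=\sqrt{1/P_0-1}.
\]
\end{thm}
\begin{proof}
On $[\tau,T]$, apply the computation \eqref{ito} with $\lambda=0$ to $aX^{+,2}$ and to $b(-X)^{+,2}$. It shows that $\varphi_s(X_s)$ is a local submartingale there for every portfolio, and a local martingale for $\pi^*$.

The first fact gives $\EE X_T^2\ge J^\mm(0,1,\pi)$ for admissible $\pi$. So $\sup_\mm\inf_\pi\EE X_T^2\ge P_0$ by Theorem \ref{main}. By the second fact, the process $U$ of $\pi^*$, continued by $\varphi_s(X_s)$ after $\tau$, is a supermartingale on $[0,T]$ that dominates $c^{-1}X^2$. So in every model $\pi^*$ is admissible, by Lemma \ref{adm}, and has $\EE X_T^2\le P_0$. The admissible portfolios form a cone, so \eqref{sr} gives
\[
\inf_\mm\sup_\pi\SR^\mm(\pi)\le\sqrt{1/P_0-1}\le\inf_\mm\SR^\mm(\pi^*).
\]
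The last term is at most the first.
\end{proof}

\subsection{Constant coefficients and several defaults}

Now let $\mu>0$, $\sigma>0$ and $\gamma\ne0$ be constants. We allow $L$ to be any counting process with $L_T\le n$ that has an intensity, in a filtration in which $W$ is a Brownian motion. Denote the set of these models by $\mathcal M^{(n)}$, and put
\[
\SR_n(T)=\inf_{\mm\in\mathcal M^{(n)}}\sup_\pi\SR^\mm(\pi).
\]
Write $\theta=\mu/\sigma$, $v^*=\mu/\sigma^2$, $\nu=\gamma v^*$, and
\[
q(v)=2\mu v-\sigma^2v^2=\theta^2-\sigma^2(v^*-v)^2,\qquad h(v)=\log\kappa(1+\gamma v).
\]
Let $\bar v=v^*$ if $\nu\ge-\frac12$, and $\bar v=1/(2|\gamma|)<v^*$ otherwise. On $[0,\bar v)$ both $q$ and $h$ increase strictly from $0$, because
\[
h'(v)=\frac{2\gamma^2v}{(1+\gamma v)(1+2\gamma v)} .
\]
Finally define
\[
\alpha_j=1-2^{-j-1},\qquad\varrho_0=\theta,\qquad\varrho_j=\Big(\frac{\mu\varrho_{j-1}}{|\gamma|\alpha_j}\Big)^{1/2}.
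\]

\begin{lem}\label{ode}
Let $v_0\equiv v^*$ and $w_0(s)=\theta^2s$. There are unique continuous functions $v_j:[0,\infty)\to[0,\bar v)$, $j\ge1$, such that
\begin{equation}\label{chain}
h(v_j(s))=w_{j-1}(s)-w_j(s),\qquad w_j(s)=\int_0^sq(v_j(r))dr .
\end{equation}
Each $v_j$ increases strictly from $0$ to $\bar v$. As $s\downarrow0$,
\begin{equation}\label{small}
|\gamma|v_j(s)\sim\varrho_{j-1}s^{\alpha_{j-1}},\qquad w_j(s)\sim\varrho_j^2s^{2\alpha_j}.
\end{equation}
\end{lem}
\begin{proof}
Let $\bar d=h(\bar v)\in(0,\infty]$. Define $\psi=q\circ h^{-1}$ on $[0,\bar d)$, and extend it by constants to a bounded, continuous, nondecreasing function on $\RR$. In terms of $d_j=h(v_j)$, \eqref{chain} reads
\[
d_1'=\theta^2-\psi(d_1),\qquad d_j'=\psi(d_{j-1})-\psi(d_j)\quad(j\ge2),\qquad d_j(0)=0 .
\]
Peano's theorem gives global solutions, and they are unique because $\psi$ is nondecreasing. We show by induction that $d_j<\bar d$, that $d_j'>0$ on $(0,\infty)$, and that $d_j\to\bar d$.

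We have $\psi<\theta^2$ below $\bar d$. If $\bar d<\infty$, then $\psi(\bar d)=\theta^2$ and $\psi$ is Lipschitz near $\bar d$, so $d_1$ never reaches $\bar d$. Hence $d_1'>0$. For $j\ge2$, the difference $d_{j-1}-d_j$ vanishes at $0$, and it has a positive derivative at every $s>0$ where it is nonpositive. It is therefore positive on $(0,\infty)$, which gives $d_j<\bar d$ and $d_j'>0$. For any $j\ge1$, if $d_j$ had a limit below $\bar d$, then $d_j'$ would have a positive limit, which is impossible.

For \eqref{small}, suppose that $w_{j-1}\sim\varrho_{j-1}^2s^{2\alpha_{j-1}}$, as is true for $j=1$. Near $0$ we have $h(v)\sim\gamma^2v^2$ and $q(v)\sim2\mu v$. From $h(v_j)\le w_{j-1}$ we get $v_j=O(s^{\alpha_{j-1}})$, so $w_j=O(s^{1+\alpha_{j-1}})=o(w_{j-1})$. Thus $h(v_j)\sim w_{j-1}$, which is the first relation. The second follows by integration, since $1+\alpha_{j-1}=2\alpha_j$.
\end{proof}

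For one default, $v_1$ is determined by the rational integral
\[
s=\int_0^{v_1(s)}\frac{h'(v)}{\sigma^2(v^*-v)^2}\,dv .
\]

\begin{thm}\label{saddle}
We have $\SR_n(T)=\sqrt{e^{w_n(T)}-1}$. The portfolio
\[
\pi^*_t=v_{n-L_{t-}}(T-t)\,(1-\Pi_{t-})
\]
is admissible and has at least this Sharpe ratio in every model of $\mathcal M^{(n)}$. Put $\lambda^{(0)}=0$ and
\[
\lambda^{(j)}(s)=\frac{(\mu-\sigma^2v_j(s))(1+\gamma v_j(s))}{\gamma^2v_j(s)},\qquad j\ge1 .
\]
In the model with intensity $\lambda^{(n-L_{t-})}(T-t)$, no admissible portfolio has a larger Sharpe ratio, even if short selling is allowed.
\end{thm}
\begin{proof}
Let $U_t=\exp(-w_{n-L_t}(T-t))X_t^{+,2}$. Write $j=n-L_{t-}$ and $v_j=v_j(T-t)$. As in \eqref{ito}, the drift of $U$ is nonnegative on $\{X_-\le0\}$. On $\{X_->0\}$, with $v=\pi/X_-$, \eqref{chain} shows that the drift is $U_-$ times
\begin{equation}\label{drift}
q(v_j)-q(v)+\lambda\Big[\frac{1+2\gamma v_j}{(1+\gamma v_j)^2}(1+\gamma v)^{+,2}-(1+2\gamma v)\Big].
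\end{equation}
For $j=0$ the last term is absent, because $\lambda=0$ a.e.\ there.

At $v=v_j$ the expression \eqref{drift} vanishes for every $\lambda$. Under $\pi^*$ the state stays positive, since $1+\gamma v_j>\frac12$ for $j\ge1$. So $U$ is a positive local martingale that is comparable with $X^2$. By Lemma \ref{adm}, $\pi^*$ is admissible, and then $U$ is a martingale. Hence $\EE X_T^2=e^{-w_n(T)}$ in every model.

For $j\ge1$, the function $\lambda^{(j)}$ is positive and continuous on $(0,T]$. It is integrable by \eqref{small}, since $\alpha_{j-1}<1$. So there is a Markov counting process, independent of $W$, with the stated intensity. Expression \eqref{drift} is convex in $v\in\RR$, and its derivative at $v_j$ is
\[
-2(\mu-\sigma^2v_j)+\frac{2\lambda\gamma^2v_j}{1+\gamma v_j},
\]
which vanishes for $\lambda=\lambda^{(j)}$. For $j=0$, \eqref{drift} equals $\sigma^2(v^*-v)^2$. In this model the drift of $U$ is therefore nonnegative for every real portfolio, and $\EE X_T^2\ge\EE U_T\ge e^{-w_n(T)}$ for every admissible one. Now apply \eqref{sr}.
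\end{proof}

\begin{rem}
The least favourable intensity found above is unbounded, so it lies outside the class considered in \cite{Dong}. For $n=1$ it behaves like $\sigma/(|\gamma|\sqrt{T-t})$ near $T$. Hazard rates with a power singularity are a basic assumption of the Johansen--Ledoit--Sornette bubble model (see \cite{HH}). Here one arises from a minimax problem.
\end{rem}

\begin{thm}\label{asymp}
Let $n\ge1$. As $T\downarrow0$,
\[
\SR_n(T)\sim\varrho_n\,T^{1-2^{-n-1}}.
\]
As $T\to\infty$,
\[
1+\SR_n(T)^2\sim
\begin{cases}
\Big(\dfrac{1+2\nu}{(1+\nu)^2}\Big)^{n}e^{\theta^2T},&\nu>-\frac12,\\[2ex]
\sqrt{n!}\,\Big(\dfrac8{\theta^2T}\Big)^{n/2}e^{\theta^2T},&\nu=-\frac12,\\[2ex]
c_*\,\dfrac{(n-1)!}{(\omega T)^{n-1}}\,e^{\bar qT},&\nu<-\frac12 .
\end{cases}
\]
In the last case $c_*\in(0,1)$ does not depend on $n$, and
\[
\bar q=\frac\mu{|\gamma|}-\frac{\sigma^2}{4\gamma^2}<\theta^2,\qquad\omega=\frac{2\mu|\gamma|-\sigma^2}{8\gamma^2}>0 .
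\]
\end{thm}
\begin{proof}
The first assertion follows from Theorem \ref{saddle} and \eqref{small}. By \eqref{chain}, $w_n(T)=\theta^2T-\sum_{j=1}^nh(v_j(T))$. If $\nu>-\frac12$, each term of the sum tends to $\log\kappa(1+\nu)$, and the first case follows.

Let $\nu\le-\frac12$, so that $1+2\gamma\bar v=0$. Put $\Psi_j(s)=e^{q(\bar v)s-w_j(s)}$. For $j\ge1$, as $s\to\infty$,
\[
\Psi_j'=\big(q(\bar v)-q(v_j)\big)\Psi_j,\qquad
\frac{\Psi_{j-1}}{\Psi_j}=\frac{1+2\gamma v_j}{(1+\gamma v_j)^2}\sim8|\gamma|(\bar v-v_j).
\]

If $\nu=-\frac12$, then $q(\bar v)-q(v_j)=\sigma^2(\bar v-v_j)^2$ and $\sigma^2=4\gamma^2\theta^2$. Hence $(\Psi_j^2)'\sim\frac{\theta^2}8\Psi_{j-1}^2$. Since $\Psi_0=1$, induction gives $\Psi_n^2\sim(\theta^2s/8)^n/n!$.

If $\nu<-\frac12$, then $q(\bar v)=\bar q$ and $q'(\bar v)=8|\gamma|\omega$. Hence $\Psi_j'\sim\omega\Psi_{j-1}$. The function $\Psi_0=e^{-(\theta^2-\bar q)s}$ is integrable, so $\Psi_1$ increases from $1$ to a finite limit $1/c_*$. Induction gives $\Psi_n\sim(\omega s)^{n-1}/(c_*(n-1)!)$.

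In both cases we conclude from $1+\SR_n(T)^2=e^{q(\bar v)T}/\Psi_n(T)$.
\end{proof}

Without defaults, $1+\SR_0(T)^2=e^{\theta^2T}$. A fixed number of crashes of unknown intensity thus costs only a constant factor in the long run. A single possible upward jump of relative size greater than $\sigma^2/(2\mu)$ lowers the exponent. The reason is that the stock drifts down while the jump is awaited. Only an investor whose position is at most $1/(2|\gamma|)$ times the shortfall is protected against a long wait.

\begin{thebibliography}{99}
\bibitem{CS} C. Czichowsky and M. Schweizer, \emph{Cone-constrained continuous-time Markowitz problems}, Ann. Appl. Probab., 23 (2013), pp. 764--810.
\bibitem{DH} S. Desmettre and P. C. Hornung, \emph{Robust control for marked point processes under transition-rate uncertainty}, arXiv:2607.16935.
\bibitem{DMMS} S. Desmettre, S. Merkel, A. Mickel and A. Steinicke, \emph{Worst-case optimal investment in incomplete markets}, arXiv:2311.10021.
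\bibitem{Dong} Y. Dong, \emph{Constrained LQ problem with a random jump and application to portfolio selection}, arXiv:1605.05825.
\bibitem{FPZ} M. Fuhrman, H. Pham and F. Zeni, \emph{Non-Markovian optimal stopping problems and constrained BSDEs with jump}, arXiv:1502.05422.
\bibitem{HH} M. Herdegen and S. Herrmann, \emph{Strict local martingales and optimal investment in a Black--Scholes model with a bubble}, arXiv:1711.06679.
\bibitem{HSX1} Y. Hu, X. Shi and Z. Q. Xu, \emph{Stochastic linear-quadratic control with a jump and regime switching on a random horizon}, arXiv:2201.06844.
\bibitem{HSX2} Y. Hu, X. Shi and Z. Q. Xu, \emph{Comparison theorems for multi-dimensional BSDEs with jumps and applications to constrained stochastic linear-quadratic control}, arXiv:2311.06512.
\bibitem{HZ} Y. Hu and X. Y. Zhou, \emph{Constrained stochastic LQ control with random coefficients, and application to portfolio selection}, SIAM J. Control Optim., 44 (2005), pp. 444--466.
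\bibitem{IP} A. Ismail and H. Pham, \emph{Robust Markowitz mean-variance portfolio selection under ambiguous covariance matrix}, Math. Finance, 29 (2019), pp. 174--207.
\bibitem{KLN} I. Kharroubi, T. Lim and A. Ngoupeyou, \emph{Mean-variance hedging on uncertain time horizon in a market with a jump}, arXiv:1206.3693.
\bibitem{KMPZ} I. Kharroubi, J. Ma, H. Pham and J. Zhang, \emph{Backward SDEs with constrained jumps and quasi-variational inequalities}, Ann. Probab., 38 (2010), pp. 794--840.
\bibitem{Kob} M. Kobylanski, \emph{Backward stochastic differential equations and partial differential equations with quadratic growth}, Ann. Probab., 28 (2000), pp. 558--602.
\bibitem{KLQT} M. Kobylanski, J.-P. Lepeltier, M.-C. Quenez and S. Torres, \emph{Reflected BSDE with superlinear quadratic coefficient}, Probab. Math. Statist., 22 (2002), pp. 51--83.
\bibitem{KW} R. Korn and P. Wilmott, \emph{Optimal portfolios under the threat of a crash}, Int. J. Theor. Appl. Finance, 5 (2002), pp. 171--187.
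\bibitem{Peng} S. Peng, \emph{Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type}, Probab. Theory Related Fields, 113 (1999), pp. 473--499.
\bibitem{PX} S. Peng and M. Xu, \emph{The smallest $g$-supermartingale and reflected BSDE with single and double $L^2$ obstacles}, Ann. Inst. H. Poincar\'e Probab. Statist., 41 (2005), pp. 605--630.
\bibitem{Sei} F. T. Seifried, \emph{Optimal investment for worst-case crash scenarios: a martingale approach}, Math. Oper. Res., 35 (2010), pp. 559--579.
\bibitem{TLX} Y. Tang, X. Li and J. Xiong, \emph{Constrained zero-sum stochastic linear-quadratic differential game for jump-diffusion systems with random coefficients}, arXiv:2603.07428.
\end{thebibliography}
\end{document}
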